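\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vect}{\operatorname{vec}}
\newcommand{\id}{\operatorname{I}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hit}{t_{\mathrm{hit}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}

\title{Testing affine hypotheses on a large Markov chain observed at random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain with $N$ states and transition matrix $P$ is seen at $n$ times, separated by unobserved iid gaps of unknown law. For fixed $N$ and under two rank assumptions, Barsotti, Philippe and Rochet obtained a generalized chi-squared limit for a test of affine constraints on $P$. We show that their test can reject a true hypothesis with probability tending to one when $n=o(N^2)$. We then extend their theorem to a corrected statistic. For well conditioned problems, it only requires $n$ to exceed the hitting time of the chain by logarithmic factors, so that $n$ can be almost linear in $N$, whatever the numbers of constraints and of nuisance parameters. For fixed $N$, the new test needs neither rank assumption, and it is asymptotically equivalent to the original one when both hold. In sparse identifiable models, it attains the optimal separation rate for every affine hypothesis.
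\end{abstract}

\section{Introduction}

Markov models of networks, queues or reacting systems often have many states, and their jumps are seldom all recorded. When the numbers of jumps between two records are iid, the records form a Markov chain whose transition matrix $Q$ commutes with the matrix $P$ of interest. Barsotti, De Castro, Espinasse and Rochet \cite{BDER} used this fact to estimate $P$. Barsotti, Philippe and Rochet \cite{BPR} derived from it a test of affine constraints on $P$, and their main theorem gives the limit law of the statistic.

That theorem keeps the number $N$ of states fixed while the number $n$ of records grows. It also assumes that $P$ is identifiable under the null hypothesis and that a certain rank is maximal. The simulations in \cite{BPR} show the limits of the approximation: with $N=10$ and $n=200$, two tests of nominal level $0.05$ have estimated levels $0.131$ and $0.255$. This raises two questions. How large must $n$ be, as a function of $N$, for an asymptotically exact test to be available? Can the two rank assumptions be dropped?

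We prove that the statistic of \cite{BPR} may need of order $N^2$ observations, even in a model with one parameter. We construct a corrected statistic that has the same limit law, up to centering. In well conditioned problems with a hitting time of order $N$, it needs $N$ observations up to logarithmic factors. For fixed $N$, it needs no rank assumption. We also show that, for $k$ constraints in a sparse identifiable model, the test detects alternatives at squared distance $N\sqrt k/n$ from the hypothesis, and that this order cannot be improved.

To our knowledge, the theorem of \cite{BPR} has not been extended to growing $N$. Aurouet and Patilea \cite{AP} study estimation in a related model where the gaps are observed. Tests for large chains \cite{DDG,WK,CDL} mainly concern a fully observed chain, compared with a given chain or with a second sample. The jackknife test of Chao et al.\ \cite{CHNSW} allows many moment conditions, but has independent data and a fixed number of parameters. In fixed dimension, unidentified nuisance parameters are treated by Alegre and Escanciano \cite{AE}, and singular problems are handled by eigenvalue thresholding in \cite{LB}. Here both the number of moment conditions and the number of nuisance parameters are unrestricted.

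Several of our tools come from elsewhere. Using two independent samples to get an unbiased gradient is the double sampling of Baird \cite{Ba}. Bias reduction to high order is used for other functionals in \cite{KV,Ko}, and orthogonal moments with sample splitting in \cite{DML}. Deleting the diagonal of a Gram matrix is classical \cite{CQ}, and our calibration follows the invariance argument of Wang and Xu \cite{WX}. The lower bound uses Ingster's mixture method \cite{IS}. What makes the combination work is a dimension-free bound on the covariance of products of random commutators (Lemmas \ref{lem:norm} and \ref{lem:exp}).

Section \ref{sec:prob} sets the notation and recalls the result of \cite{BPR}. Section \ref{sec:H} contains the construction and the main theorem. Section \ref{sec:opt} deals with optimality, and Section \ref{sec:ex} with examples. All proofs are in the Appendix.

\section{The problem}\label{sec:prob}

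Let $X$ be a Markov chain on $N$ states with transition matrix $P$. We observe $Y_t=X_{T_t}$ for $t=1,\dots,n$, where the gaps $T_{t+1}-T_t$ are iid with unknown law $\mu$ on $\mathbb N$ and independent of $X$. The chain $Y$ has transition matrix
$$Q=\sum_{\ell\ge0}\mu(\ell)P^\ell ,$$
which we assume irreducible. The initial law is arbitrary. We write $\pi$ for the invariant law of $P$ and $Q$, and $\hat Q$ for the empirical transition matrix of $Y$.

A matrix $M$ is identified with its vectorization $m=\vect(M)$. The Euclidean (Frobenius) norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_\op$, and $|M|$ is the largest Euclidean norm of a row or column of $M$. We set
$$[Q,M]=QM-MQ,\qquad \Delta(Q)m=\vect[Q,M].$$
Let $\Sigma$ be the covariance of a random matrix with independent rows, the $i$-th having covariance $(\diag(Q_i)-Q_i^\top Q_i)/\pi_i$, where $Q_i$ is the $i$-th row of $Q$. For fixed $N$, this is the asymptotic covariance of $\sqrt n(\hat q-q)$. For a symmetric matrix $V$, we denote by $\chi^2_G(V)$ the law of $\epsilon^\top V\epsilon$ with $\epsilon$ standard Gaussian.

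The matrix $P$ belongs to a known affine space $\M$. We test $\mathcal H_0:P\in\M_0$, where $\M_0\subset\M$ is an affine subspace of codimension $k\geq 1$. Let the columns of $\Phi$ and $\Phi_0$ be orthonormal bases of the directions of $\M$ and $\M_0$, and put
$$E=\im(\Delta(Q)\Phi),\qquad E_0=\im(\Delta(Q)\Phi_0),\qquad F=E\cap E_0^\perp .$$
The orthogonal projector onto $F$ is $\Pi_F$. The assumptions of \cite{BPR} are the following.
\begin{itemize}
\item[\textbf{A1.}] $\Delta(Q)\Phi_0$ is injective.
\item[\textbf{A2.}] $Q$ maximizes the rank of $\Delta(Q')\Phi$ among matrices $Q'$ with unit row sums and support contained in that of $Q$.
\end{itemize}
Theorem 3.1 of \cite{BPR} states that, for fixed parameters, under $\mathcal H_0$, \textbf{A1} and \textbf{A2}, the statistic
$$S=n\Big(\inf_{m\in\M_0}\|\Delta(\hat Q)m\|^2-\inf_{m\in\M}\|\Delta(\hat Q)m\|^2\Big)$$
converges in law to $\chi^2_G(W)$, with $W=\Pi_F\Delta(P)\Sigma\Delta(P)^\top\Pi_F$. The test compares $S$ with a quantile of $\chi^2_G(\hat W)$, where $\hat W$ is a plug-in estimate.

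When $N$ is large, $\|\hat Q-Q\|^2$ is typically of order $N^2/n$. This error enters both the residual $\Delta(\hat Q)p$ and the space onto which it is projected. The resulting bias is what we have to remove.

\section{Hypothesis tests on $P$}\label{sec:H}

From now on, $N,P,\mu,\M$ and $\M_0$ may all depend on $n$. If $\id\in\M$, the second infimum in $S$ vanishes, and we redefine $E=\mathbb R^{N^2}$, so that $F=E_0^\perp$. We put $r=\dim F$ and discard the trivial case $r=0$.

Let $p_0$ be the element of $\M_0$ of least norm. Let $p^*$ be the minimizer of $\|\Delta(Q)m\|$ over $\M_0$ of least norm. Define
$$\theta=\Delta(Q)p^*,\qquad W=\Pi_F\Delta(P^*)\Sigma\Delta(P^*)^\top\Pi_F .$$
We have $\theta\in F$, and $\theta=0$ under $\mathcal H_0$. Under $\mathcal H_0$ and \textbf{A1}, $P^*=P$.

Three quantities measure the difficulty of the problem.
\begin{itemize}
\item[-] The hitting time $\hit=\max_{i,j}\E(\min\{t\ge1:Y_{1+t}=j\}\mid Y_1=i)$.
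\item[-] The smallest number $\lambda$ among $1$, the \emph{non-zero} singular values of $\Delta(Q)\Phi_0$ and, if $\id\notin\M$, those of $\Delta(Q)\Phi$.
\item[-] The noise level
$$\Lambda=N|P^*|^2\sqrt{r\wedge N}\ \text{ if \textbf{A1} holds},\qquad \Lambda=N\|P^*\|^2\ \text{ otherwise}.$$
\end{itemize}

The statistic depends on two integers $4\le K\le L$, and is built in three steps.

\smallskip
\noindent\textit{Step 1: pilot estimates.} Let $n_0=\lfloor n/K\rfloor$. Let $\tilde\pi$ be the empirical law of $Y_1,\dots,Y_{n_0}$, and $\tilde Q$ the empirical matrix of the first $n_0$ transitions. Set $\gamma=\min_i\tilde\pi_i/(8\max_i\tilde\pi_i)$. Let $\tilde\Pi_E$ be the projector onto the left singular vectors of $\Delta(\tilde Q)\Phi$ with singular value above $L^{-1/2}$, or the identity if $\id\in\M$. Define $\tilde\Pi_{E_0}$ by the same thresholding of $\Delta(\tilde Q)\Phi_0$. Let $\tilde\Pi$ be the spectral projector of $\tilde\Pi_E-\tilde\Pi_{E_0}$ for the eigenvalues above $1/2$.

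\smallskip
\noindent\textit{Step 2: independent copies.} For each state $i$, list in order the values $Y_{t+1}$ such that $t>n_0$ and $Y_t=i$. Cut from this list $K$ batches of size $u_i$, followed by $2KL$ batches of size $s$, where
$$u_i=\Big\lfloor\Big(1-\frac3K\Big)\frac{n\tilde\pi_i}K\Big\rfloor,\qquad s=\Big\lfloor\frac{n\min_i\tilde\pi_i}{2LK^2}\Big\rfloor .$$
The frequencies in one batch from each list form a stochastic matrix. The large batches give $\hat Q_g$ for $g\le K$. The small ones give $Q'_{g,j}$ and $Q''_{g,j}$ for $g\le K$ and $j\le L$.

\smallskip
\noindent\textit{Step 3: residuals.} For each $g$, start from $m_{g,0}=p_0$ and compute, for $j=1,\dots,L$,
\begin{equation}\label{eq:sgd}
m_{g,j}=m_{g,j-1}-\gamma\,\Phi_0\Phi_0^\top\Delta(Q'_{g,j})^\top\Delta(Q''_{g,j})\,m_{g,j-1}.
\end{equation}
Put $x_g=\sqrt{n/K}\;\tilde\Pi\,\Delta(\hat Q_g)\,m_{g,L}$. Let $\hat V$ be the $K\times K$ matrix with zero diagonal and off-diagonal entries $\langle x_g,x_{g'}\rangle/K$. The statistic is
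$$S^*=\mathbf 1^\top\hat V\mathbf 1=\frac1K\sum_{g\ne g'}\langle x_g,x_{g'}\rangle .$$
If a batch is empty or a list is too short, we set $\hat V=0$. All these computations take polynomial time.

\smallskip
We work under two conditions.
\begin{itemize}
\item[\textbf{B1.}] The ratio $\varrho=\max_i\pi_i/\min_i\pi_i$ is bounded.
\item[\textbf{B2.}] $K\to\infty$, $\ \lambda^2L/\log n\to\infty$, and $\varepsilon_n:=\hit L^3K^2/n\to0$.
\end{itemize}
Our default choice is $K=\lceil\log n\rceil$ and $L=K^2$. When $\lambda$ is bounded below, \textbf{B2} then reads $\hit\log^8n=o(n)$. In particular, \emph{both conditions always hold for fixed parameters}.

\begin{theorem}\label{th:main}
Assume \textbf{B1} and \textbf{B2}.
\begin{itemize}
\item[(i)] Suppose that $\mathcal H_0$ holds, or more generally that $\theta=0$. If $W\ne0$ and $\varepsilon_n=o(\|W\|^2/\Lambda^2)$, then the distribution function $G_n$ of $\chi^2_G(W)-\tr W$ satisfies
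$$\sup_x|\PP(S^*\le x)-G_n(x)|\to0,\qquad \sup_x|\hat G_n(x)-G_n(x)|\overset{\PP}{\longrightarrow}0,$$
where $\hat G_n$ is the distribution function of $\chi^2_G(\hat V)$ given the data.
\item[(ii)] Suppose that the parameters are fixed and that $\mathcal H_0$, \textbf{A1} and \textbf{A2} hold. Then $W$ is the matrix of \cite{BPR}, and $S=S^*+\tr W+o_P(1)$.
\end{itemize}
\end{theorem}

The proof shows that $\|W\|=O(\Lambda)$. The condition in (i) is a quantitative form of the condition $W\ne0$, which the test of \cite{BPR} also requires, and it reduces to $W\neq0$ for fixed parameters. In that case (i) and (ii) give back the limit theorem of \cite{BPR}, while (i) remains true without \textbf{A1} and \textbf{A2}.

\begin{corollary}\label{cor}
Assume \textbf{B1} and \textbf{B2}. For $\alpha\in(0,1)$, let $u^*$ be the $(1-\alpha)$-quantile of $\chi^2_G(\hat V)$. Under the conditions of Theorem \ref{th:main}(i), $\PP(S^*>u^*)\to\alpha$. If instead $n\|\theta\|^2/\Lambda\to\infty$, then $\PP(S^*>u^*)\to1$.
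\end{corollary}

In the setting of (ii) with $W\ne0$, this test and that of \cite{BPR} take the same decision with probability tending to one. They therefore have the same limiting power under contiguous alternatives.

If $\id\in\M_0$, then $S$ and $\theta$ vanish identically. One should then replace $\M_0$ by $\M_0\cap\{\tr M=0\}$. Under $\mathcal H_0$ this space contains $(NP-\tr(P)\id)/(N-\tr P)$, so that $\theta=0$ still holds.

\section{Separation rate and sample size}\label{sec:opt}

In this section and the next, $K$ and $L$ have their default values. Sparse identifiable models are described by the following condition, in which $c>0$ does not depend on $n$.
\begin{itemize}
\item[\textbf{C.}] The matrices of $\M$ have unit row sums and support contained in that of $P$. The positive entries of $P$ are at least $c$, and $\sum_\ell\mu(\ell)e^{c\ell}\le1/c$. Moreover, $\|[Q,H]\|\ge c\|H\|$ for all $H\in\im\Phi$.
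\end{itemize}
This condition does not involve $\M_0$.

\begin{theorem}\label{th:opt}
Assume \textbf{B1}, \textbf{C} and $\hit\log^8n=o(n)$. Let $\M_0\subset\M$ be any affine subspace of codimension $k$.
\begin{itemize}
\item[(i)] If $P\in\M_0$, then $\PP(S^*>u^*)\to\alpha$.
\item[(ii)] If $n\dist(P,\M_0)^2/(N\sqrt k)\to\infty$, then $\PP(S^*>u^*)\to1$.
\item[(iii)] Let $P\in\M_0$, $\hit\log^9n=o(n)$ and $\delta_n^2=o(N\sqrt k/n)$. Consider any tests whose rejection probability at $(P,\mu)$ is at most $\alpha+o(1)$. There exist stochastic matrices $P'\in\M$ with $\dist(P',\M_0)\ge\delta_n$ such that the power at $(P',\mu)$ is at most $\alpha+o(1)$. They can be chosen to satisfy the three standing assumptions of the theorem.
\end{itemize}
\end{theorem}

A sample size of order $N$ is necessary in general. Indeed, under \textbf{B1} and \textbf{C}, if $n=o(N)$ and the chain is stationary, then $X$ avoids a given state during the whole observation period with probability tending to one. No hypothesis on the corresponding row can then be tested. The original statistic may need far more observations.

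\begin{proposition}\label{prop:fail}
Let $N$ be a power of two with $N\log^{10}n\le n=o(N^2)$. There exist $P$, $\mu$ and a line $\M$ such that, with $\M_0=\{P\}$, both \textbf{A1}--\textbf{A2} and all conditions of Theorem \ref{th:main}(i) hold, and yet $S/\tr W\to\infty$ in probability. The test of \cite{BPR} rejects this true hypothesis with probability tending to one.
\end{proposition}

\section{Examples}\label{sec:ex}

For $N=2^D\ge8$, the de Bruijn walk moves from $i$ to $2i$ or $2i+1$ modulo $N$, each with probability $1/2$. Its matrix $P$ is doubly stochastic, and all entries of $P^D$ equal $1/N$. Hence $\hit=O(N\log N)$ for any fixed $\mu\neq\delta_0$.

Let $\mathcal L$ be the $N$-dimensional space of matrices supported on the edges of this walk, with zero row sums. A path $i\to j\to l$ is determined by its ends, and $[P,H]_{il}=(H_{jl}-H_{ij})/2$ for $H\in\mathcal L$. The cross terms cancel on summing the squares over $l$, so that
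\begin{equation}\label{eq:iso}
\|[P,H]\|=\|H\|,\qquad H\in\mathcal L .
\end{equation}

\subsection*{Test 1} \textit{Constraints within a known support.} Let $P$ be doubly stochastic with positive entries at least $c$. Suppose that at most one path of length two leads from any given state to any given state. Let $\M$ consist of all matrices with unit row sums supported on the edges of $P$. Take geometric gaps $\mu(\ell)=2^{-\ell-1}$, so that $Q=(2\id-P)^{-1}$.

For $H\in\im\Phi$, put $f_{ij}=H_{ij}/P_{ij}$. Since $\sum_lP_{jl}f_{jl}=0$,
$$\|[P,H]\|^2\ge c^2\sum_{i\to j\to l}P_{ij}P_{jl}(f_{jl}-f_{ij})^2\ge c^2\|H\|^2 .$$
Also $[Q,H]=Q[P,H]Q$ and $\|Q^{-1}\|_\op\le3$. Thus \textbf{C} holds, and Theorem \ref{th:opt} applies to every affine hypothesis. For the de Bruijn walk, $n\ge N\log^{10}n$ suffices for (i) and (ii).

\subsection*{Test 2} \textit{The support itself.} Take the de Bruijn walk with the same gaps, $\M=\{M:M\mathbf 1=\mathbf 1\}$ and $\M_0=P+\mathcal L$. There are $N$ nuisance parameters. By \eqref{eq:iso} and the previous argument, \textbf{A1} holds, $\lambda\ge1/9$ and $\Lambda=N^{3/2}/2$.

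Let $\mathcal L'$ consist of the matrices supported on the edges of $P^2$ such that $H_{i,2j}+H_{i,2j+1}=0$ whenever $i\to j$. This space has dimension $2N$, and \eqref{eq:iso} holds on it by the same computation with paths of length three. Since $Q\ge P^2/8$ entrywise, we have $\Sigma\succeq(N/32)\Pi_{\mathcal L'}$. The space $\Delta(P)\mathcal L'\cap E_0^\perp$ has dimension at least $N$, so $W$ has at least $N$ eigenvalues not less than $N/32$. Thus $\|W\|\ge\Lambda/16$, and the test is asymptotically exact for $n\ge N\log^{10}n$.

\subsection*{Test 3} \textit{A non-identifiable hypothesis.} Fix $N$ and a non-constant vector $v\in\{\pm1\}^N$. In the model $\{M:M\mathbf 1=\mathbf 1\}$, we test that $X$ only moves between states of opposite signs. Under $\mathcal H_0$ we have $P^3\in\M_0$, so \textbf{A1} fails unless $P^3=P$, as noted in \cite{BDER}.

Suppose that $\mathcal H_0$ holds and that $Q$ has positive entries. Every $M\in\M_0$ satisfies $Mv=-v$, so every matrix in $E_0$ annihilates $v$. Choose $z\perp\mathbf 1$ with $z^\top v=1$. Then $\mathbf 1z^\top\in\im\Sigma$ and $[P^*,\mathbf 1z^\top]v=2\cdot\mathbf 1$. Hence $W\ne0$, and the test is asymptotically exact.

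It is also consistent whenever the vectors $Q^jv$ span $\mathbb R^N$. Indeed, an element of $\M_0$ commuting with $Q$ would then equal $-\id$, which is impossible.

\section{Conclusion}

After a correction of its bias, the commutation test of \cite{BPR} remains asymptotically exact on large state spaces, with almost linearly many observations in well conditioned problems. It is rate optimal in sparse identifiable models, and for fixed $N$ it needs no rank assumption. The sufficient sample size that we obtain is larger, by powers of $N$ or $1/\lambda$, when \textbf{A1} fails on a growing state space or when $\lambda$ is small. We have not optimized the logarithmic factors, nor studied the test numerically.

\section{Appendix}

The constants $C$ and $c'$ depend only on the bounds in the assumptions, and inequalities are meant for large $n$. By \textbf{B1}, $\pi_i\asymp1/N$. The column sums of $Q$ and of every $P^\ell$ are at most $\varrho$, so their operator norms are at most $\sqrt\varrho$. We also have $N\le1/\min_i\pi_i\le\hit\le n$ and $L/\log n\to\infty$.

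If the chain is continued indefinitely, the lists of Step 2 are independent iid sequences with laws $Q_i$, independent of the pilot sample \cite{Bi}. We analyze the statistic computed from these infinite lists. By the first lemma, it equals $S^*$ with probability tending to one.

\begin{lemma}\label{lem:pilot}
With probability tending to one, the lists observed up to time $n$ are long enough, $\tilde\Pi$ has rank $r$, and
$$\max_i|\tilde\pi_i/\pi_i-1|\le1/(10K),\qquad\|\tilde\Pi-\Pi_F\|_\op^2\le NKL/n .$$
\end{lemma}

\noindent\textit{Proof.} Let $R$ be the first positive time at which the chain is in state $i$. We have $R^q\le q\sum_{j=0}^{R-1}(R-j)^{q-1}$. The Markov property and induction give $\E R^q\le q!\,\hit^{q-1}\,\E R$ from any initial state.

The time of the $m$-th visit to $i$ is a sum of independent variables of this type, with mean $m/\pi_i+O(\hit)$. Apply Bernstein's inequality to it with $m=(1\pm\delta)t\pi_i+O(1)$. For $0<\delta<1$, the number $N_i(t)$ of visits in $t$ steps satisfies
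\begin{equation}\label{eq:visits}
\PP\big(|N_i(t)-t\pi_i|>\delta t\pi_i\big)\le C\exp(-c'\delta^2t/\hit).
\end{equation}
(The bound is trivial when $\delta^2t/\hit$ is below a constant.)

Take $\delta=1/(10K)$, with $t=n_0$ and with $t=n-n_0-1$. By \textbf{B2}, $n/(K^3\hit)\ge L^2$, so a union bound over $i$ gives the claim on $\tilde\pi$. List $i$ then has at least $(n-n_0-1)\pi_i(1-\delta)$ entries. At most $n\pi_i(1-2/K)(1+\delta)$ are needed, which is fewer.

Next, $\tilde Q-Q=\diag(n_0\tilde\pi)^{-1}Z$, where $Z=\sum_{t\le n_0}e_{Y_t}(e_{Y_{t+1}}^\top-Q_{Y_t})$ is a matrix martingale with increments of norm at most $2$. On the above event, its row and column predictable variations have norm at most $v=2\varrho n_0/N$. By the matrix Freedman inequality \cite[Corollary 1.3]{Tr}, the probability that this holds while $\|Z\|_\op\ge x$ is at most $2N\exp(-x^2/(2v+4x/3))$. Hence, with probability tending to one,
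$$\eta^2:=\|\Delta(\tilde Q-Q)\|_\op^2\le CNK\log n/n=o(1/L).$$

Since $\lambda^2L\to\infty$, thresholding retains exactly $\dim E_0$ singular values of $\Delta(\tilde Q)\Phi_0$, each at least $\lambda/2$. As $\|(\id-\Pi_{E_0})\Delta(\tilde Q)\Phi_0\|_\op\le\eta$, we get $\|\tilde\Pi_{E_0}-\Pi_{E_0}\|_\op\le2\eta/\lambda$. The same bound holds for $E$. Thus $\|\tilde\Pi-\Pi_F\|_\op\le8\eta/\lambda$, and \textbf{B2} gives the remaining claims. \qed

\medskip
We now condition on a pilot sample with the properties of Lemma \ref{lem:pilot}. All bounds below are uniform over such samples. With $u=\min_iu_i$, we have
\begin{equation}\label{eq:sizes}
\frac1{16\varrho}\le\gamma\le\frac1{4\varrho},\qquad u\asymp\frac n{NK},\qquad s\asymp\frac u{LK},\qquad\frac Ls\to0 .
\end{equation}

For a random vector $x$, let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $\E xx^\top$, completed by zeros. Put
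$$\|x\|_*^2=\Big(\sum_{j\le r}\nu_j^2\Big)^{1/2}=\sup\big\{\E\,x^\top Ax:\ A\succeq0,\ \operatorname{rank}A\le r,\ \|A\|\le1\big\}.$$
The second expression shows that $\|\cdot\|_*$ is a seminorm, that $\|x\|_*^2\le\E\|x\|^2$, and that $\|\cdot\|_*^2$ is subadditive over centered uncorrelated vectors. For a random matrix $R$, put
$$\|R\|_\circ^2=\max\big(\|\E R^\top R\|_\op,\ \|\E RR^\top\|_\op\big).$$
This norm is submultiplicative over independent factors.

\begin{lemma}\label{lem:norm}
(a) If $R$ and $x$ are independent, then $\|Rx\|_*\le\|R\|_\circ\|x\|_*$.

(b) Let $Q+\Xi$ be a matrix of frequencies built from batches of size at least $t$. Then $\|\Delta(\Xi)\|_\circ^2\le C/t$. For deterministic $M$, we have $\|\Cov(\Delta(\Xi)m)\|_\op\le C|M|^2/t$ and
$$\|\Delta(\Xi)m\|_*^2\le\frac Ct\min\big(\|M\|^2,\ |M|^2\sqrt{r\wedge N}\big).$$
\end{lemma}

\noindent\textit{Proof.} (a) Assume that $\|R\|_\circ=1$, and let $V=\E xx^\top$. If $\Pi$ is an orthogonal projector of rank $j$, the matrix $A=\E R^\top\Pi R$ satisfies $0\preceq A\preceq\id$ and $\tr A\le j$. Hence
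$$\tr(\Pi\,\E RVR^\top)=\tr(AV)\le\nu_1+\dots+\nu_j .$$
The eigenvalues of $\E RVR^\top$ are thus weakly majorized by those of $V$, which gives (a).

(b) The rows of $\Xi$ are independent and centered, with covariances at most $\diag(Q_i)/t$. Hence $\E\,\Xi\Xi^\top\preceq\id/t$ and $\E\,\Xi^\top\Xi\preceq\varrho\id/t$, which proves the first claim. For any matrix $A$, the Cauchy--Schwarz inequality gives
$$\E\langle A,[\Xi,M]\rangle^2\le\frac2t\sum_{i,j}Q_{ij}\big((AM^\top)_{ij}^2+(M^\top A)_{ij}^2\big)\le\frac{2(1+\varrho)}t|M|^2\|A\|^2 .$$
This is the second claim. By the first one, the covariance has trace at most $C\|M\|^2/t\le CN|M|^2/t$. The last claim follows from these bounds on its norm and trace. \qed

\begin{lemma}\label{lem:exp}
Let $\xi_g=\sqrt{n/K}\,\Pi_F\Delta(\hat Q_g-Q)p^*$ and $\Lambda_1=\Lambda+N\|\theta\|^2$. Then $x_g=a+\xi_g+y_g$, where $a$ is deterministic, the pairs $(\xi_g,y_g)$ are iid and centered, and
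$$\big\|a-\sqrt{n/K}\,\tilde\Pi\theta\big\|^2\le n^{-8}\Lambda,\qquad\|\Cov\xi_g\|\le C\Lambda,\qquad\|\Cov y_g\|\le C\varepsilon_n\Lambda_1 .$$
\end{lemma}

\noindent\textit{Proof.} We use only three properties of $\Lambda$, which follow from its definition and Lemma \ref{lem:norm}:
\begin{equation}\label{eq:Lambda}
\|\Delta(\Xi)p^*\|_*^2\le\frac{C\Lambda}{Nt},\qquad\|p^*\|^2\le C\Lambda,\qquad\|p^*\|^2\le\frac\Lambda N\ \text{ if \textbf{A1} fails}.
\end{equation}

Drop the index $g$. Write $Q'_j=Q+\Xi'_j$, $Q''_j=Q+\Xi''_j$, $J=\Delta(Q)\Phi_0$ and $m_j=p^*+\Phi_0\beta_j$. Since $J^\top\theta=0$, recursion \eqref{eq:sgd} becomes $\beta_j=R_j\beta_{j-1}-z_j$, where
\begin{align*}
R_j&=\id-\gamma\,\Phi_0^\top\Delta(Q'_j)^\top\Delta(Q''_j)\Phi_0,\\
z_j&=\gamma\,\Phi_0^\top\big(\Delta(\Xi'_j)^\top\theta+\Delta(Q'_j)^\top\Delta(\Xi''_j)p^*\big).
\end{align*}
The pairs $(R_j,z_j)$ are iid. We have $\E z_j=0$, and $\bar R:=\E R_j=\id-\gamma J^\top J$ satisfies $0\preceq\bar R\preceq\id$. By Lemma \ref{lem:norm},
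$$\|z_j\|_*^2\le\frac{C\Lambda_1}{Ns},\qquad\|R_j-\bar R\|_\circ^2\le\frac Cs,\qquad\|R_j\|_\circ^2\le\|\bar R\|_\op^2+\frac Cs .$$
As $L/s\to0$, every product $R_L\cdots R_{j+1}$ has $\|\cdot\|_\circ$-norm at most $2$. Now
\begin{equation}\label{eq:beta}
\beta_L=R_L\cdots R_1\beta_0-\sum_{j\le L}R_L\cdots R_{j+1}z_j .
\end{equation}
The vector $z_j$ is centered and independent of all factors of larger index. The terms of the sum are therefore centered and uncorrelated, and the sum has squared seminorm at most $C\Lambda_1L/(Ns)$.

Because $p_0$ and $p^*$ have least norm, $\beta_0=-\Phi_0^\top p^*$ and this vector is orthogonal to $\ker J$. By \textbf{B2},
$$\|\E\beta_L\|^2=\|\bar R^L\beta_0\|^2\le e^{-2\gamma\lambda^2L}\|p^*\|^2\le n^{-10}\Lambda .$$

It remains to control the fluctuation of the first term of \eqref{eq:beta}. Under \textbf{A1}, $\|\bar R\|_\op\le1-\gamma\lambda^2$, so this term has mean square at most $e^{-\gamma\lambda^2L+CL/s}\|p^*\|^2\le n^{-10}\Lambda$. If \textbf{A1} fails, we use
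$$(R_L\cdots R_1-\bar R^L)\beta_0=\sum_{j\le L}R_L\cdots R_{j+1}(R_j-\bar R)\bar R^{j-1}\beta_0 .$$
These terms are again uncorrelated, so the mean square is at most $CL\|p^*\|^2/s\le C\Lambda L/(Ns)$. In both cases, $w=\Phi_0\beta_L$ satisfies
$$\|\E w\|^2\le n^{-10}\Lambda,\qquad\|w\|_*^2+\|w-\E w\|_*^2\le C\Lambda_1L/(Ns).$$

Let $\Xi=\hat Q_g-Q$, which is independent of $w$. Since $\Pi_F\Delta(Q)\Phi_0=0$, the decomposition holds with $a=\sqrt{n/K}\,\tilde\Pi(\theta+\Delta(Q)\E w)$ and
$$y=\sqrt{n/K}\,\Big((\tilde\Pi-\Pi_F)\big(\Delta(\Xi)p^*+\Delta(Q)(w-\E w)\big)+\tilde\Pi\Delta(\Xi)w\Big).$$
The bound on $a$ follows. Lemmas \ref{lem:pilot} and \ref{lem:norm}, with \eqref{eq:sizes}, give $\|\xi\|_*^2\le C\Lambda$ and
$$\|y\|_*^2\le C\,\frac nK\cdot\frac{\Lambda_1L}{Ns}\Big(\frac{NKL}n+\frac1u\Big)\le C\Lambda_1\frac{NL^3K^2}n\le C\varepsilon_n\Lambda_1 .$$
Both vectors lie in $F+\im\tilde\Pi$, which has dimension at most $2r$. The Frobenius norm of their covariance is thus at most $\sqrt2$ times their squared seminorm. \qed

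\medskip
\noindent\textit{Proof of Theorem \ref{th:main}.} Put $\sigma=\|W\|$ and $W'=\Cov\xi_1$. Since $Ku_i/(n\pi_i)\to1$ uniformly in $i$, we have $-\eta W\preceq W'-W\preceq\eta W$ for some $\eta\to0$. It follows that $\|W'-W\|\le\eta\sigma$ and $\sigma\le C\Lambda$.

\smallskip
\textit{Reduction to the linear terms.} Let $\epsilon\in\mathbb R^K$ be either $\mathbf 1$ or an independent standard Gaussian vector. Set
$$U(\epsilon)=\frac1K\sum_{g\ne g'}\epsilon_g\epsilon_{g'}\langle\xi_g,\xi_{g'}\rangle .$$
As $\theta=0$, replacing $a$ by $0$ changes $\epsilon^\top\hat V\epsilon$ by at most $CKn^{-4}\Lambda$ in $L^2$. After this replacement, the terms of $\epsilon^\top\hat V\epsilon-U(\epsilon)$ indexed by distinct pairs $\{g,g'\}$ are uncorrelated. For independent centered vectors, $\E\langle x,y\rangle^2\le\|\Cov x\|\|\Cov y\|$. Lemma \ref{lem:exp} therefore gives
\begin{equation}\label{eq:red}
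\E\big(\epsilon^\top\hat V\epsilon-U(\epsilon)\big)^2\le C\varepsilon_n\Lambda^2 .
\end{equation}
Under the conditions of (i), this is $o(\sigma^2)$.

\smallskip
\textit{A fourth moment.} Let $Z$ be a sum of independent centered vectors of norm at most $b$. Expanding the fourth power gives
\begin{equation}\label{eq:four}
\E\|Z\|^4\le3(\E\|Z\|^2)^2+b^2\,\E\|Z\|^2 .
\end{equation}
Since $\|[e_i(e_j^\top-Q_i),P^*]\|\le4|P^*|$, the vector $\xi_1$ is such a sum with $b^2\le C\varepsilon_nN|P^*|^2$. Lemma \ref{lem:norm}(b) gives $\tr W'\le CN\min(\|P^*\|^2,r|P^*|^2)$. With either definition of $\Lambda$, we obtain
$$b^2\le C\varepsilon_n\Lambda=o(\sigma),\qquad b^2\tr W'\le C\varepsilon_n\Lambda^2=o(\sigma^2).$$
Apply \eqref{eq:four} to $\langle\xi_1,\xi_2\rangle$ given $\xi_2$. With $\zeta=\xi_2^\top W'\xi_2$,
$$\E\langle\xi_1,\xi_2\rangle^4\le3\E\zeta^2+b^2\,\E(\|\xi_2\|^2\zeta).$$
Applying \eqref{eq:four} to $W'^{1/2}\xi_2$ and to $\xi_2$ shows that $\E\zeta^2$ and $b^4\E\|\xi_2\|^4$ are $O(\sigma^4)$. Hence $\E\langle\xi_1,\xi_2\rangle^4\le C\sigma^4$.

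\smallskip
\textit{Gaussian replacement.} Let $z_1,\dots,z_K$ be iid centered vectors, and $h$ a symmetric bilinear form with $\E h(z_1,z_2)^4=O(1)$. In $K^{-1}\sum_{g\ne g'}h(z_g,z_{g'})$, replace the $z_g$ one at a time by Gaussian vectors with the same covariance. By Jensen's inequality, replacing one argument multiplies $\E h^4$ by at most $3$.

The part of the sum that involves $z_g$ is linear in $z_g$, so its first two moments given the other vectors are unchanged by the replacement. Given $z_g$, this part is a sum of independent centered terms, so its fourth moment is $O(K^{-2})$. By Taylor's formula, each replacement changes the characteristic function at a fixed point by $O(K^{-3/2})$. The total change is $O(K^{-1/2})$.

For iid vectors $z_g$ with law $\mathcal N(0,W')$,
\begin{equation}\label{eq:diag}
\frac1K\sum_{g\ne g'}\langle z_g,z_{g'}\rangle=\Big\|K^{-1/2}\sum_gz_g\Big\|^2-\frac1K\sum_g\|z_g\|^2 .
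\end{equation}
The first term has law $\chi^2_G(W')$, and the second is $\tr W'+O_P(\sigma/\sqrt K)$. Replacing $W'$ by $W$ changes the centered quadratic form by $o(\sigma)$ in $L^2$.

Let $\varphi_n$ be the characteristic function of $(\chi^2_G(W)-\tr W)/\sigma$. Taking $z_g=\xi_g$, we get $\E e^{itU(\mathbf 1)/\sigma}=\varphi_n(t)+o(1)$. Now let $\epsilon,\epsilon'$ be independent standard Gaussian vectors, and take $z_g=(\epsilon_g\xi_g,\epsilon'_g\xi_g)$, whose covariance is $\diag(W',W')$. We get
$$\E\exp\big(i(tU(\epsilon)+t'U(\epsilon'))/\sigma\big)=\varphi_n(t)\varphi_n(t')+o(1).$$
By \eqref{eq:red}, both relations hold with the quadratic form of $\hat V$ in place of $U$. The choices $t'=0$ and $t'=-t$ show that the conditional characteristic function of $\epsilon^\top\hat V\epsilon/\sigma$ differs from $\varphi_n(t)$ by $o(1)$ in $L^2$.

The laws defined by $\varphi_n$ have variance $2$. By the Carbery--Wright inequality for Gaussian polynomials of degree two \cite{CW}, they give mass at most $C\sqrt x$ to any interval of length $x$. Every subsequence thus has a further subsequence converging to a continuous law. The theorems of L\'evy and P\'olya now give (i).

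\smallskip
\textit{Proof of (ii).} Let $\hat E$ and $\hat E_0$ be the images of $\Delta(\hat Q)\Phi$ and $\Delta(\hat Q)\Phi_0$, and let $Z_n=\sqrt n\,\Delta(\hat Q-Q)p$. As in \cite{BPR},
$$S=\|(\id-\Pi_{\hat E_0})Z_n\|^2-\|(\id-\Pi_{\hat E})Z_n\|^2 .$$
By \textbf{A1} and \textbf{A2} the ranks are locally constant, so both projectors converge. If $\id\in\M$, the second term is zero. In the limit this gives $\im(\Delta(P)\Sigma)\subset\im(\Delta(Q)\Phi)$, so our convention on $E$ does not change $W$. In all cases, $S=\|\Pi_FZ_n\|^2+o_P(1)$.

Consider the list of all successors of state $i$ from time $1$. Row $i$ of $\hat Q$ and row $i$ of $K^{-1}\sum_g\hat Q_g$ are averages over two segments of this list. Both segments start at an index $o_P(n)$ and end at an index $n\pi_i+o_P(n)$. By Kolmogorov's maximal inequality, the averages differ by $o_P(n^{-1/2})$. Hence $K^{-1/2}\sum_g\xi_g=\Pi_FZ_n+o_P(1)$. Also $K^{-1}\sum_g\|\xi_g\|^2\to\tr W$ in probability, by \eqref{eq:four}. We conclude with \eqref{eq:red} and the identity \eqref{eq:diag} applied to the $\xi_g$. \qed

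\medskip
\noindent\textit{Proof of Corollary \ref{cor}.} Under the conditions of (i), $G_n$ is continuous, $G_n(S^*)$ is asymptotically uniform, and $G_n(u^*)\to1-\alpha$ in probability. This gives the level.

Suppose that $n\|\theta\|^2/\Lambda\to\infty$. Since $\theta\in F$, Lemmas \ref{lem:pilot} and \ref{lem:exp} give $\Theta:=K\|a\|^2\sim n\|\theta\|^2$. They also show that $V=\Cov x_1$ satisfies $\|V\|\le C\Lambda_1=o(\Theta)$. Therefore
$$\E S^*=(K-1)\|a\|^2\sim\Theta,\qquad\operatorname{Var}S^*\le4Ka^\top Va+2\|V\|^2=o(\Theta^2).$$
Moreover, $\E\|\hat V\|^2\le\|aa^\top+V\|^2=o(\Theta^2)$ because $K\to\infty$. Chebyshev's inequality gives $u^*\le\sqrt{2/\alpha}\,\|\hat V\|=o_P(\Theta)$, and the result follows. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th:opt}.} Condition \textbf{C} implies \textbf{A1}, $\id\notin\M$, $r=k$ and $\lambda\ge c$. In particular, \textbf{B2} holds.

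\smallskip
(i) Let $f=\Delta(Q)h$ be a unit vector of $F$, with $h\in\im\Phi$, so that $\|h\|\le1/c$. The matrix
$$\dot Q=\sum_\ell\mu(\ell)\sum_{j<\ell}P^jHP^{\ell-1-j}$$
satisfies $[P,\dot Q]=[Q,H]$. Let $X$ be stationary, let $\tau\sim\mu$ be independent of $X$, and put $Z=\sum_{t<\tau}H_{X_tX_{t+1}}/P_{X_tX_{t+1}}$. The summands are martingale differences, so
$$\E(Z\mid X_0)=0,\qquad\E Z^2=\E\tau\sum_{i,j}\pi_iH_{ij}^2/P_{ij}\le C/N .$$
Moreover, $\dot Q_{ij}=\E(Z\mathbf 1_{\{X_\tau=j\}}\mid X_0=i)$. For any matrix $V$, we deduce that
$$\langle v,\dot q\rangle^2=\Big(\E\Big[Z\,\frac{V_{X_0X_\tau}-\E(V_{X_0X_\tau}\mid X_0)}{\pi_{X_0}}\Big]\Big)^2\le\frac CN\,v^\top\Sigma v .$$
With $v=\Delta(P)^\top f$, this reads $1\le Cf^\top Wf/N$. Hence $\|W\|\ge c'N\sqrt k$, while $\Lambda\le CN\sqrt k$. Corollary \ref{cor} applies.

\smallskip
(ii) Write $p^*=p+(p^*-p)$. Lemma \ref{lem:norm}(b) shows that $\Lambda'=N\sqrt k+N\|p^*-p\|^2$ satisfies \eqref{eq:Lambda}. It can therefore replace $\Lambda$ in Lemma \ref{lem:exp} and in the second part of Corollary \ref{cor}. Since $\|\theta\|\ge c\|p^*-p\|\ge c\dist(P,\M_0)$, we have $\Lambda'=o(n\|\theta\|^2)$.

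\smallskip
(iii) Choose a basis $H_1,\dots,H_k$ of $\im\Phi\cap(\im\Phi_0)^\perp$ that is orthonormal for the inner product $\sum_{i,j}H_{ij}H'_{ij}/P_{ij}$. For $\omega\in\{\pm1\}^k$, put
$$P_\omega=P+b\sum_{l\le k}\omega_lH_l,\qquad b=\delta_n/\sqrt{ck}.$$
Then $\dist(P_\omega,\M_0)\ge\delta_n$. Bessel's inequality gives $\sum_l(H_l)_{ij}^2\le1$. By Hoeffding's inequality, the set $\mathcal G$ of those $\omega$ for which all entries of $P_\omega-P$ are at most $4b\sqrt{\log n}=o(1)$ in absolute value has uniform measure $1-o(1)$. For $\omega\in\mathcal G$, the matrix $P_\omega$ is stochastic, with entries at least $c/2$ on the support of $P$.

Consider the experiment that reveals the initial state, all the gaps, and the first $t=\lceil C_0n/N\rceil$ successors of each state in the \emph{hidden} chain $X$. Let $Z$ be the likelihood ratio of the uniform mixture over $\mathcal G$ with respect to $P$. With $\omega,\omega'$ independent and uniform on $\mathcal G$,
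$$\E_PZ^2=\E_{\omega,\omega'}\prod_i\Big(\sum_j\frac{(P_\omega)_{ij}(P_{\omega'})_{ij}}{P_{ij}}\Big)^t\le(1+o(1))\cosh(tb^2)^k\to1,$$
because $kt^2b^4\to0$. The total variation distance between the mixture and the null law thus tends to zero.

Let $\mathcal A_i$ be the event that, when the chain starts from $i$, the revealed successors and gaps determine $Y_1,\dots,Y_n$, that this path visits each $j$ between $n\pi_j/2$ and $2n\pi_j$ times, and that it enters every state during its first $C_0\hit\log n$ steps. By Wald's identity, the hitting time of $X$ is at most $C\hit$. The sum of the gaps is at most $Cn$ outside an event of exponentially small probability. Applying \eqref{eq:visits} to $X$ and to $Y$, we get $\PP_P(\mathcal A_i^c)\le n^{-20}$ for $C_0$ large. Consequently, the power of the given tests, averaged over $\mathcal G$, is at most $\alpha+o(1)$.

It remains to check the assumptions at $P_\omega$. By the Cauchy--Schwarz inequality, the mixture gives $\mathcal A_i^c$ probability at most $2n^{-10}$. Thus $\max_i\PP_{P_\omega}(\mathcal A_i^c)\le n^{-2}$ for all but a vanishing proportion of $\omega\in\mathcal G$. For these $\omega$, the observed chain has hitting time $O(\hit\log n)$. Starting it from its invariant law shows that this law is comparable to $\pi$, which gives \textbf{B1}.

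The powers of $P_\omega$ are then bounded in operator norm, so $\|Q_\omega-Q\|_\op\le C\|P_\omega-P\|_\op$. This tends to zero, since the support of $P$ has bounded in- and out-degrees. Hence \textbf{C} holds with a smaller constant. One of these $\omega$ has power at most $\alpha+o(1)$. \qed

\medskip
\noindent\textit{Proof of Proposition \ref{prop:fail}.} Take the de Bruijn walk and $\mu=\delta_1$, so that $Q=P$ and $\Sigma=(N/2)\Pi_{\mathcal L}$. For $\omega\in\{\pm1\}^N$, let $H_\omega\in\mathcal L$ have entry $\omega_i/2$ at $(i,2i)$. Then $\|H_\omega\|_\op\le1$. Set
$$H=P-\id+H_\omega/4,\qquad\M=\{P+tH:t\in\mathbb R\}.$$
By \eqref{eq:iso}, $\|[Q,H]\|=\sqrt{N/32}$, while $\|H\|\le9\sqrt N/4$. Thus \textbf{A1} and \textbf{A2} hold, $\lambda\ge1/13$, $W=(N/2)\Pi_F$ and $\|W\|=\tr W=\Lambda=N/2$. All conditions of Theorem \ref{th:main}(i) are satisfied.

Let $\Xi=\hat Q-Q\in\mathcal L$. By \eqref{eq:visits}, with probability tending to one, every state is left between $n/(2N)$ and $2n/N$ times. The lists of successors define $N$ independent simple random walks. By Donsker's theorem, each stays above $\sqrt{n/N}$ throughout this range of indices with probability bounded below. Hence, with probability tending to one,
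$$\|\Xi\|^2\ge c'N^2/n\to\infty .$$

The law of $\Xi$ does not depend on $\omega$, and the average of $\langle\Xi,H_\omega\rangle^2$ over $\omega$ is $\|\Xi\|^2/2$. We can therefore fix $\omega$ so that $\langle\Xi,H_\omega\rangle=O_P(\|\Xi\|)$. Since $\M$ is a line,
$$S=n\,\frac{\langle[\Xi,P],[\hat Q,H]\rangle^2}{\|[\hat Q,H]\|^2}.$$
The denominator is at most $CN$. By \eqref{eq:iso} and $\|[\Xi,H_\omega]\|\le2\|\Xi\|$,
$$\langle[\Xi,P],[\hat Q,H]\rangle=\|\Xi\|^2+\tfrac14\langle[\Xi,P],[\Xi,H_\omega]\rangle-\tfrac14\langle\Xi,H_\omega\rangle\ge\tfrac12\|\Xi\|^2-O_P(\|\Xi\|).$$
Thus $S/N\ge c'N^2/n\to\infty$ with probability tending to one.

The estimate used in \cite{BPR} is $\hat W=\Pi_{\hat F}\Delta(P)\hat\Sigma\Delta(P)^\top\Pi_{\hat F}$, where $\hat F$ is spanned by $[\hat Q,H]$ and $\hat\Sigma$ is the empirical version of $\Sigma$. It has rank at most one and norm $O_P(N)$. The critical value is therefore $O_P(N)$, and the test rejects with probability tending to one. \qed

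\end{document}
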